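# A SHORT PROOF OF THE MINIMUM IMPURITY PARTITION THEOREM

Claude

*Autonomous unpublished manuscript*

Let the impurity of a class be a concave function, possibly depending on the class label, of the mean of a random vector over that class. Burshtein, Della Pietra, Kanevsky and Nádas proved that every $k$ way partition can be replaced, with no increase in average impurity, by one whose cells are convex in the space of conditional means. We prove their theorem in full generality by a single nearest neighbor reassignment. The distance to a class is a tangent to its impurity on the smallest face that carries the class, and is $+\infty$ off that face. The only tool is the supporting hyperplane theorem.

*Key words and phrases.* Partitioning, concave impurity, nearest neighbor rule, decision trees, faces of convex sets.

## 1. Introduction

Let $X$ be a random element of a measurable space $\mathscr X$ and let $U$ be an integrable random vector in $\mathscr R^n$, defined on the same probability space. Denote by $\mathscr U$ the convex hull of the range of $U$, and regard $Y=E(U|X)$ as a map from $\mathscr X$ to $\mathscr U$. For each label $c\in\mathscr C=\{1,\dots,k\}$ we are given a concave function $\phi(c,\cdot):\mathscr U\to\mathscr R^1$. A *partition* is a measurable map $C:\mathscr X\to\mathscr C$; we also write $C$ for the random label $C(X)$. Its cost is

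$$
\Psi(C)=\sum_c p_c\,\phi(c,m_c),\qquad p_c=P(C=c),\quad m_c=E(Y|C=c). \tag{1}
$$

Classes of probability zero are omitted from all such sums. Note that $\mathscr U$ need not be closed or bounded, $\phi$ need not be continuous, and the law of $Y$ may have atoms or charge the boundary of $\mathscr U$.

Burshtein, Della Pietra, Kanevsky and Nádas (1992) showed that in minimizing (1) it suffices to consider partitions of $\mathscr U$ into convex sets. They encode a partition as a point of $\mathscr R^{k(n+1)}$ and verify that the cost is a concave function of that point. They then establish a lexicographic separation theorem by induction, apply it to a level set of the cost, and integrate the resulting lexicographic inequalities between vectors. Theirs is the only earlier proof we know that covers the general statement.

The closest work to ours concerns finite $\mathscr X$. Chou (1991) extended the nearest neighbor condition of Lloyd (1982) to impurities that arise as a minimum expected loss. Coppersmith, Hong and Hosking (1999) described optimal partitions, for concave impurities of class probabilities, by means of $k$ linear functions. In another direction, Kleiner, Moldovanu, Strack and Whitmeyer (2025, Proposition 3) and Whitmeyer (2026) obtain convex partitions that are improvements in the convex order. Their results apply when $\phi$ does not depend on the label and the law of $Y$ has compact support and gives no mass to hyperplanes.

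We use the reassignment step of Lloyd and Chou: take a tangent to $\phi(c,\cdot)$ at $m_c$, and send each point to the class whose tangent is lowest there. The obstacle is that a tangent may not exist when $m_c$ is a boundary point. In fact, no choice of finite affine functions can give the theorem in general, even for continuous $\phi$. We therefore let the tangent be infinite off a face of $\mathscr U$. Tangents with infinite values are familiar from proper scoring rules [Gneiting and Raftery (2007) and Waggoner (2021)]. The face is found by the classical argument that a random vector in a convex set has its mean in that set [Ferguson (1967); see also Csiszár and Matúš (2001)]. Our contribution is the observation that these infinite values leave the cells convex, ties included, so that one reassignment proves the whole theorem.

Section 2 contains the proof. Section 3 interprets it and gives examples, one of which shows that the infinite values are needed. The supporting hyperplane theorem is recalled in the Appendix.

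## 2. Results

Call an affine subspace $A\subset\mathscr R^n$ *facial* if $\mathscr U\cap A$ is a face of $\mathscr U$, that is, if for $u,v\in\mathscr U$ and $0<t<1$,

$$
tu+(1-t)v\in A\quad\text{implies}\quad u,v\in A .
$$

For example, $\mathscr R^n$ is facial.

**THEOREM 1** [Burshtein, Della Pietra, Kanevsky and Nádas (1992)]. *Every partition $C$ admits a map $\tilde C:\mathscr U\to\mathscr C$ whose cells $\tilde C^{-1}(c)$ are all convex and which satisfies $\Psi(\tilde C(Y))\le\Psi(C)$.*

PROOF. *The rule.* For each $c$ with $p_c>0$, let $A_c$ be a facial subspace of least dimension with $P(Y\in A_c|C=c)=1$. Then $m_c\in A_c$, and we claim that $m_c$ is interior to $\mathscr U\cap A_c$ relative to $A_c$. If not, there is a nonconstant affine function $h$ on $A_c$ with $h(m_c)=0$ and $h\ge0$ on $\mathscr U\cap A_c$ [Theorem 2(a)]. Given $C=c$, the variable $h(Y)$ is nonnegative with mean zero, so it vanishes almost surely. The smaller subspace $\{h=0\}$ is facial, because $A_c$ is facial and $h\ge 0$ on $\mathscr U\cap A_c$. This contradicts the choice of $A_c$.

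A concave function has a tangent at any interior point [Theorem 2(b)], so there is an affine function $L_c$ on $A_c$ with

$$
L_c\ge\phi(c,\cdot)\ \text{ on }\mathscr U\cap A_c,\qquad L_c(m_c)=\phi(c,m_c). \tag{2}
$$

Set $L_c=+\infty$ off $A_c$. If $p_c=0$, take $A_c=\varnothing$ and $L_c\equiv+\infty$. Define

$$
\tilde C(u)=\text{the smallest }c\text{ that minimizes }L_c(u). \tag{3}
$$

*Convexity.* For $u,v\in\mathscr U$ and $0<t<1$,

$$
L_c(tu+(1-t)v)=tL_c(u)+(1-t)L_c(v). \tag{4}
$$

Indeed, this is clear if $u,v\in A_c$, and otherwise both sides are $+\infty$ because $A_c$ is facial. Hence if $L_c\le L_j$ holds at $u$ and $v$, it holds between them. The same is true of $L_c<L_j$, since $L_c(u)$ and $L_c(v)$ are then finite. The cell $\tilde C^{-1}(c)$ is defined by $L_c<L_j$ for $j<c$ and $L_c\le L_j$ for $j>c$, so it is convex.

*Cost.* The $L_c$ are Borel functions, so $C'=\tilde C(Y)$ is a partition. Let $p'_c$ and $m'_c$ be its class probabilities and means. By (3), $L_{C'}(Y)\le L_C(Y)<\infty$ almost surely. Thus, on class $c$ of either partition, $Y$ lies almost surely in $A_c$, where $L_c$ is an ordinary affine function and commutes with taking means. In particular $m'_c\in\mathscr U\cap A_c$ when $p'_c>0$, and (2) gives

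$$
\Psi(C')\le\sum_c p'_cL_c(m'_c)=EL_{C'}(Y)\le EL_C(Y)=\sum_c p_cL_c(m_c)=\Psi(C).\qquad\square
$$

Since disjoint nonempty convex sets in $\mathscr R^n$ can be separated by a hyperplane [Rockafellar (1970), Theorem 11.3], the same holds for any two nonempty cells of $\tilde C$.

The choice of $A_c$ is the only argument by dimension in the proof. Apart from the word "facial," it is the usual argument that $m_c\in\mathscr U$, a fact already needed for (1) to make sense. Our first paragraph does not assume that fact, and so proves it for every partition.

## 3. Characterization and examples

In decision-theoretic language, $L_c(u)$ is the loss incurred by assigning $u$ to class $c$, and (4) says that this loss is affine in $u$, although possibly infinite. If $C$ minimizes $\Psi$, then equality holds throughout the last display of the proof, and so

$$
L_C(Y)=\min_c L_c(Y)\quad\text{almost surely}.
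$$

This is the nearest neighbor condition of Chou (1991), here for arbitrary $\mathscr X$ and $\phi$. The examples below illustrate the rule (3) and play no part in the proof.

*Clustering.* Take $\mathscr U=\mathscr R^n$ and $\phi(c,u)=-\|u\|^2$. For $p_c>0$ we get $A_c=\mathscr R^n$ and $L_c(u)=\|u-m_c\|^2-\|u\|^2$. Rule (3) assigns each point to the closest class mean.

*Entropy.* Take $\mathscr U$ to be the probability simplex and $\phi(c,u)=-\sum_i u_i\log u_i$. For $p_c>0$, the face $\mathscr U\cap A_c$ consists of the probability vectors that vanish wherever $m_c$ does. With the convention $0\log0=0$,

$$
L_c(u)=-\sum_i u_i\log m_{c,i}\qquad\text{for } u\in\mathscr U .
$$

The construction thus recovers the cross entropy, including its infinite values.

*A case where finite losses fail.* Let $\mathscr X=\mathscr U=[0,1]^2$ and $U=Y=X$. Let the law $P$ of $X$ be the equal mixture of the uniform laws on the square and on its bottom edge. Take $k=2$ and the continuous concave impurities

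$$
\phi(1,u)=u_1-\tfrac12+2\sqrt{u_2},\qquad \phi(2,u)=0.
$$

The partition whose first class is the left half of the bottom edge costs $-1/16$. We show that (3) costs strictly more for every pair of finite affine functions $L_1,L_2$.

Let the first cell $B=\{L_1\le L_2\}$ have area $a$ and meet the bottom edge in length $b$. If $a=0$, then $L_1\ge L_2$ on the square. So $B$ is empty, a vertex or a whole side, and the cost is $0$.

Suppose that $a>0$. We have $P(B)=(a+b)/2$. Also $\int_Bu_2\,dP\ge a^2/4$, since among sets of area $a$ the integral is least for the bottom strip. The cost is therefore

$$
\int_B(u_1-\tfrac12)\,dP+2\Big(P(B)\int_Bu_2\,dP\Big)^{1/2}\ \ge\ \int_B(u_1-\tfrac12)\,dP+a\sqrt{\frac{a+b}{2}} .
$$

If $a+b<1/4$, this is at least $-(a+b)/4>-1/16$. If $a+b\ge1/4$, it is at least $-1/16-a/4+a/\sqrt8>-1/16$.

## APPENDIX

The proof of Theorem 1 used the supporting hyperplane theorem in its two textbook forms.

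**THEOREM 2.** *Let $K$ be a nonempty convex subset of a finite-dimensional real affine space $A$, and let $m\in A$. Interiors are taken relative to $A$.*

(a) *If $m$ is not interior to $K$, then some nonconstant affine function $h$ on $A$ satisfies $h(m)=0$ and $h\ge0$ on $K$.*

(b) *If $m$ is interior to $K$ and $f:K\to\mathscr R^1$ is concave, then some affine function $L$ on $A$ satisfies $L(m)=f(m)$ and $L\ge f$ on $K$.*

Part (a) is immediate if $K$ lies in a hyperplane of $A$, and otherwise is a case of Rockafellar (1970), Theorem 11.3. Part (b) is contained in Theorem 23.4 of the same book; it is part (a) applied to the region under the graph of $f$.

## REFERENCES

BURSHTEIN, D., DELLA PIETRA, V., KANEVSKY, D. and NÁDAS, A. (1992). Minimum impurity partitions. *Ann. Statist.* **20** 1637–1646.

CHOU, P. A. (1991). Optimal partitioning for classification and regression trees. *IEEE Trans. Pattern Anal. Machine Intell.* **13** 340–354.

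COPPERSMITH, D., HONG, S. J. and HOSKING, J. R. M. (1999). Partitioning nominal attributes in decision trees. *Data Min. Knowl. Discov.* **3** 197–217.

CSISZÁR, I. and MATÚŠ, F. (2001). Convex cores of measures on $\mathscr R^d$. *Studia Sci. Math. Hungar.* **38** 177–190.

FERGUSON, T. S. (1967). *Mathematical Statistics: A Decision Theoretic Approach.* Academic Press, New York.

GNEITING, T. and RAFTERY, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.* **102** 359–378.

KLEINER, A., MOLDOVANU, B., STRACK, P. and WHITMEYER, M. (2025). The extreme points of fusions. arXiv:2409.10779, version of February 2025.

LLOYD, S. P. (1982). Least squares quantization in PCM. *IEEE Trans. Inform. Theory* **28** 129–137.

ROCKAFELLAR, R. T. (1970). *Convex Analysis.* Princeton Univ. Press.

WAGGONER, B. (2021). Linear functions to the extended reals. arXiv:2102.09552.

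WHITMEYER, M. (2026). Bins. arXiv:2609.27888.
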